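\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bpi}{{\bm{\pi}}}

\begin{document}

\title{A Short Proof of the Min-Cut Theorems for Distributed Storage Systems with Clusters and Separate Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tradeoff between storage and repair bandwidth in a distributed storage system with functional repair is governed by the worst sequence of node failures. Wang, Wang and Luo determined this sequence for clusters of equal size and any admissible number of cross-cluster helpers. In their model all surviving nodes of the affected cluster take part in a repair, and each sends at least as much as a cross-cluster helper. They showed that the cut value is smallest when the failed nodes fill as few clusters as possible and the clusters fail in turn. They stated the same for one separate node at a prescribed place in the sequence. This paper proves their three theorems, under the same assumptions, from one telescoping identity and one counting inequality. The proof allows any number of separate nodes at prescribed places. It also gives the capacity when separate nodes are repaired with the cross-cluster bandwidth per helper.
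\end{abstract}

\section{Introduction}

A distributed storage system (DSS) protects a file by spreading coded fragments over many nodes, and it replaces a failed node by downloading data from surviving helper nodes. In \cite{Dimakis}, the tradeoff between the storage per node and the size of this download is obtained from the min-cuts of information flow graphs. All nodes there are alike, so the order in which they fail is irrelevant. For heterogeneous DSSs the order matters, and the capacity is expressed in \cite{Ernvall} as a minimum over failure sequences. The difficulty in a concrete model is to find the minimizing sequence.

In \cite{SohnICC,Sohn}, Sohn, Choi, Yoon and Moon solve this problem for DSSs with clusters when every surviving node is a helper. They introduce the \emph{horizontal selection} of the failed nodes and the \emph{vertical order} of their failures, and they compare orders through running sums of cut weights. In \cite{WWL}, Wang, Wang and Luo allow fewer cross-cluster helpers and add separate nodes, which belong to no cluster. Their main result is that the same order and selection remain optimal (Theorems 1 and 2 of \cite{WWL}). For the order, they sort two auxiliary sequences, compare partial sums, and distinguish three cases according to the node storage. For the selection, they use an induction on ``jumping points'' and then treat three ranges of indices. Their Theorem 3, on one separate node, is only sketched. In \cite{WWLS}, its proof is completed by similar methods, and a further case analysis gives the capacity with one separate node repaired at the cross-cluster bandwidth. Several separate nodes are studied in \cite{WLS}.

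This paper replaces the three proofs by a single argument. A failed node costs less in a cut when more nodes of its own cluster have failed before it. We observe that the saving due to the $t$-th such predecessor is non-negative and can only grow as the node moves later in the sequence, \emph{even after the cost is truncated at the node storage}. So, for each $t$, the nodes with at least $t$ such predecessors should be as late and as numerous as possible. The vertical order makes them as late as possible, and the horizontal selection makes them as numerous as possible, for all $t$ at once. Lemmas~\ref{lem:compare} and~\ref{lem:count} contain the whole argument.

The model, the optimal order and selection, and the original statements are due to \cite{SohnICC,Sohn,WWL}. The tools are classical. Lemma~\ref{lem:compare} is a discrete rearrangement inequality of Lorentz type \cite{Lorentz}, proved by the usual decomposition into level sets (see \cite{CZR}), and Lemma~\ref{lem:count} is a standard step in majorization theory \cite{MOA}. Our contribution is the observation above, which lets these tools act directly on the truncated cut values. Both lemmas and the standard passage from graphs to failure sequences are proved in full.

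Section~\ref{sec:pre} describes the model. Section~\ref{sec:analysis} proves Theorems~\ref{thm:order}--\ref{thm:sep}, which are numbered as in \cite{WWL}. Section~\ref{sec:num} traces the proof on an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$, and $\mathbb{I}(\cdot)$ is the indicator of a condition.

\subsection{The System with Clusters and Separate Nodes (CSN-DSS)}

\textbf{Node parameters:} There are $L$ clusters of $R$ nodes each and $S$ separate nodes, so $n=LR+S$. Every node stores $\alpha$ symbols, and the file must be recoverable from any $k$ nodes. Nodes fail one at a time. A newcomer takes over the place of the failed node, and we call these $n$ places \emph{slots}. Repair is functional, that is, the newcomer need not store the same symbols as the failed node.

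\textbf{Repair parameters:} A newcomer in a cluster receives $\beta_I$ symbols from each of the other $d_I=R-1$ nodes of that cluster, and $\beta_C$ symbols from each of $d_C$ arbitrary nodes outside it. A separate newcomer receives $\beta_S$ symbols from each of $d=d_I+d_C$ arbitrary other nodes. All parameters are non-negative and, as in \cite{WWL}, we assume throughout that
\begin{equation*}
d_I=R-1,\qquad k-R+1\le d_C\le n-R,\qquad \beta_I\ge\beta_C .
\end{equation*}
No relation between $\beta_S$ and the other bandwidths is assumed unless stated.

\subsection{Information Flow Graphs}

An information flow graph (IFG) \cite{Dimakis} records a finite history of repairs. Each original node or newcomer $x$ is represented by an edge $x_{in}\to x_{out}$ of capacity $\alpha$. A source has an edge of infinite capacity to $x_{in}$ for each original node $x$. If $y$ helps to create $x$, there is an edge $y_{out}\to x_{in}$ whose capacity is the amount that $y$ sends. A data collector $DC$ receives edges of infinite capacity from the output vertices of $k$ nodes that are alive at the same time.

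A cut is a partition $(U,\overline U)$ of the vertices with the source in $U$ and $DC$ in $\overline U$. Its value is the total capacity of the edges from $U$ to $\overline U$.

\subsection{Problem Formulation}

The \textbf{capacity} $\mathbf C$ is the smallest value of a cut in any IFG of the system. Following \cite{Dimakis,WWL}, the tradeoff for a file of size $\mathcal M$ is the set of parameters with $\mathbf C\ge\mathcal M$. The problem is to find the failure sequence that attains $\mathbf C$.

\section{Analysis of the Min-cuts}\label{sec:analysis}

Subsection~\ref{sub:terms} sets up the quantity to be minimized, which is the starting point of \cite{WWL}. Subsections~\ref{sub:nosep} and~\ref{sub:sep} minimize it without and with separate nodes.

\subsection{Terminology and Min-cut Calculation}\label{sub:terms}

\textbf{Distributions and orders:} Select $k$ slots, of which $s_0$ are separate and $s_l$ lie in cluster $l$. Number the clusters so that $s_1\ge\dots\ge s_L$. The vector $\bs=(s_0,s_1,\dots,s_L)$ is the \emph{selected node distribution}, and $\mathcal S$ is the set of all such vectors. Listing the selected slots in some order gives a \emph{cluster order} $\bpi=(\pi_1,\dots,\pi_k)$. Here $\pi_i$ is the cluster of the slot in position $i$, and $\pi_i=0$ for a separate slot. The set of cluster orders with distribution $\bs$ is $\Pi(\bs)$.

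\textbf{Relative location:} The \emph{relative location} of position $i$ is $h_\bpi(i)=|\{j\le i:\pi_j=\pi_i\}|$. The positions belonging to cluster $l$ have relative locations $1,\dots,s_l$. Hence, for every $\bpi\in\Pi(\bs)$ and $t\ge1$,
\begin{equation}\label{eq:N}
\big|\{i:\pi_i\ne0,\ h_\bpi(i)>t\}\big|=N_t(\bs),\qquad\text{where } N_t(\bs)\triangleq\sum_{l=1}^L(s_l-t)^+ .
\end{equation}

\textbf{The cut value of an order:} A cluster node in position $i$ with relative location $h$ has $h-1$ predecessors inside its cluster and $i-h$ outside. If it uses as many predecessors as possible as helpers, it receives
\begin{equation}\label{eq:w}
w(i,h)\triangleq(R-h)\beta_I+(d_C-i+h)^+\beta_C
\end{equation}
symbols from its other helpers. We use (\ref{eq:w}) for all $i\ge1$ and $h\in[R]$, and put $f(i,h)\triangleq\min\{\alpha,w(i,h)\}$. The quantity minimized in \cite{WWL} is
\begin{equation}\label{eq:MC}
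MC(\bs,\bpi)\triangleq\sum_{i=1}^k\min\{\alpha,w_i(\bpi)\},\qquad
w_i(\bpi)\triangleq\begin{cases}w(i,h_\bpi(i)),&\pi_i\ne0,\\ (d-i+1)^+\beta_S,&\pi_i=0.\end{cases}
\end{equation}
It is linked to the capacity by the cut argument of \cite{Dimakis} (see also \cite{Ernvall,Sohn}), which we include for completeness.

\begin{proposition}\label{prop:graph}
The capacity $\mathbf C$ is the minimum of $MC(\bs,\bpi)$ over $\bs\in\mathcal S$ and $\bpi\in\Pi(\bs)$.
\end{proposition}

\begin{proof}
Given $\bpi$, let $k$ distinct slots fail in this order. Let each newcomer use as many earlier newcomers as possible as helpers, and let $DC$ read the $k$ newcomers. The $i$-th newcomer receives $w_i(\bpi)$ symbols from original nodes. Let $\overline U$ consist of $DC$, the output vertices of the newcomers, and the input vertices of those with $w_i(\bpi)\le\alpha$. This cut has value $MC(\bs,\bpi)$.

Conversely, take a cut of finite value in any IFG, and call a node $x$ \emph{marked} if $x_{out}\in\overline U$. From each slot that has ever held a marked node, take the earliest one. List these nodes as $x^1,\dots,x^m$ in order of creation, with the original nodes first. The nodes read by $DC$ are marked, so $m\ge k$. Let $\pi_i$ be the cluster of $x^i$, and define $h_\bpi(i)$ and $w_i(\bpi)$ as above for all $i\le m$.

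If $x^i_{in}\in U$, the storage edge of $x^i$ is cut and contributes $\alpha$. Otherwise $x^i$ is a newcomer, since the cut is finite. Its helpers occupy distinct slots, and every marked helper occupies the slot of one of $x^1,\dots,x^{i-1}$. So a cluster node $x^i$ has at most $h_\bpi(i)-1$ marked helpers inside its cluster and at most $i-h_\bpi(i)$ outside, while a separate node $x^i$ has at most $i-1$ in all. The edges from the unmarked helpers are cut and contribute at least $w_i(\bpi)$. No edge is counted twice, so
\begin{equation}\label{eq:cut}
\text{the value of the cut is at least }\sum_{i=1}^m\min\{\alpha,w_i(\bpi)\}.
\end{equation}
After renumbering the clusters, the first $k$ terms form one of the sums (\ref{eq:MC}).
\end{proof}

\subsection{Min-cuts without separate selected nodes}\label{sub:nosep}

\noindent\textbf{The vertical order}

For $s_0=0$, the vertical order $\bpi^*(\bs)$ is produced in rounds $h=1,\dots,R$. Round $h$ lists, in increasing order, the clusters $l$ with $s_l\ge h$. For example, $\bs=(0,4,3,1)$ gives $(1,2,3,1,2,1,2,1)$. The entries of round $h$ have relative location $h$, so \emph{the relative locations of a vertical order are non-decreasing}. No other property of this order is needed.

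\begin{lemma}\label{lem:compare}
Let $P$ be a finite set of positive integers and let $h,h':P\to[R]$. Put $H_t=\{i\in P:h(i)>t\}$ and $H'_t=\{i\in P:h'(i)>t\}$. If $h'$ is non-decreasing and $|H_t|\le|H'_t|$ for $1\le t<R$, then
\begin{equation*}
\sum_{i\in P}f(i,h'(i))\le\sum_{i\in P}f(i,h(i)).
\end{equation*}
\end{lemma}

\begin{proof}
For $1\le t<R$ define the \emph{saving} $g_t(i)=f(i,t)-f(i,t+1)$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i\in P}f(i,h(i))=\sum_{i\in P}f(i,1)-\sum_{t=1}^{R-1}\ \sum_{i\in H_t}g_t(i),
\end{equation}
and likewise for $h'$. By (\ref{eq:w}), $w(i,t)-w(i,t+1)=\beta_I-\beta_C\,\mathbb I(i\le d_C+t)\ge0$. Since $\min\{\alpha,y+\delta\}-\min\{\alpha,y\}=\min\{\delta,(\alpha-y)^+\}$ for $\delta\ge0$, we get
\begin{equation}\label{eq:g}
g_t(i)=\min\Big\{\beta_I-\beta_C\,\mathbb I(i\le d_C+t),\ \big(\alpha-w(i,t+1)\big)^+\Big\}.
\end{equation}
Both entries of this minimum are non-negative and non-decreasing in $i$, hence so is $g_t$. As $h'$ is non-decreasing, $H'_t$ consists of the $|H'_t|$ largest elements of $P$. With $|H_t|\le|H'_t|$, this gives $\sum_{i\in H_t}g_t(i)\le\sum_{i\in H'_t}g_t(i)$ for every $t$. Now apply (\ref{eq:tele}).
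\end{proof}

\begin{theorem}\label{thm:order}
For every $\bs\in\mathcal S$ with $s_0=0$, the vertical order has the smallest cut value. That is,
\begin{equation*}
MC(\bs,\bpi^*(\bs))\le MC(\bs,\bpi)\qquad\text{for all }\bpi\in\Pi(\bs).
\end{equation*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $P=[k]$, $h=h_\bpi$ and $h'=h_{\bpi^*(\bs)}$. By (\ref{eq:N}), $|H_t|=N_t(\bs)=|H'_t|$.
\end{proof}

\noindent\textbf{The horizontal selection}

For a given $s_0$, the horizontal selection $\bs^*=(s_0,s_1^*,\dots,s_L^*)$ places the other $k-s_0$ nodes by filling cluster $1$, then cluster $2$, and so on. Equivalently,
\begin{equation}\label{eq:hor}
s_1^*+\dots+s_u^*=\min\{uR,\,k-s_0\}\qquad(0\le u\le L).
\end{equation}

\begin{lemma}\label{lem:count}
Let $\bs\in\mathcal S$, and let $\bs^*$ be the horizontal selection with the same $s_0$. Then $N_t(\bs)\le N_t(\bs^*)$ for all $t\ge1$.
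\end{lemma}

\begin{proof}
Let $u$ be the number of clusters $l$ with $s_l>t$. By (\ref{eq:hor}),
\begin{equation*}
N_t(\bs)=\sum_{l=1}^u(s_l-t)\le\min\{uR,\,k-s_0\}-ut=\sum_{l=1}^u(s_l^*-t)\le N_t(\bs^*).\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:select}
Let $\bs\in\mathcal S$ have $s_0=0$, and let $\bs^*$ be the horizontal selection with $s_0=0$. Then
\begin{equation*}
MC(\bs^*,\bpi^*(\bs^*))\le MC(\bs,\bpi)
\end{equation*}
for all $\bpi\in\Pi(\bs)$, and in particular for $\bpi=\bpi^*(\bs)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $P=[k]$, $h=h_\bpi$ and $h'=h_{\bpi^*(\bs^*)}$. By (\ref{eq:N}) and Lemma~\ref{lem:count}, $|H_t|=N_t(\bs)\le N_t(\bs^*)=|H'_t|$.
\end{proof}

By Proposition~\ref{prop:graph} and Theorem~\ref{thm:select}, a cluster DSS ($S=0$) has capacity
\begin{equation}\label{eq:cap}
\mathbf C=MC(\bs^*,\bpi^*(\bs^*))=\sum_{i=1}^k\min\big\{\alpha,\ (R-h_i^*)\beta_I+(d_C-i+h_i^*)^+\beta_C\big\}.
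\end{equation}
Here $k=qR+r$ with $0\le r<R$, and $h_1^*\le\dots\le h_k^*$ lists each of $1,\dots,r$ exactly $q+1$ times and each of $r+1,\dots,R$ exactly $q$ times. This is the main result of \cite{WWL}. For $d_C=n-R$ it is the capacity theorem of \cite{Sohn}.

\subsection{Min-cuts with separate selected nodes}\label{sub:sep}

Now prescribe the set $Z\subseteq[k]$ of positions that hold separate nodes. For a distribution $\bs$ with $s_0=|Z|$, the vertical order $\bpi^*_Z(\bs)$ has $0$ in the positions of $Z$ and fills the other positions in rounds as before. The case $Z=\{j\}$ of the next theorem is Theorem 3 of \cite{WWL}.

\begin{theorem}\label{thm:sep}
Let $\bs\in\mathcal S$, $\bpi\in\Pi(\bs)$ and $Z=\{i:\pi_i=0\}$, and let $\bs^*$ be the horizontal selection with $s_0=|Z|$. Then, for every $\beta_S\ge0$,
\begin{equation*}
MC(\bs^*,\bpi^*_Z(\bs^*))\le MC(\bs,\bpi).
\end{equation*}
\end{theorem}

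\begin{proof}
The terms of (\ref{eq:MC}) with $i\in Z$ are the same on both sides. For the others, apply Lemma~\ref{lem:compare} on $P=[k]\setminus Z$ with $h=h_\bpi$ and $h'=h_{\bpi_Z^*(\bs^*)}$. Again $|H_t|=N_t(\bs)\le N_t(\bs^*)=|H'_t|$.
\end{proof}

This completes the proof of the three theorems. When $\beta_S=\beta_C$, the same two lemmas also identify the worst set $Z$. For $S=1$ the following statement is Theorem 3 of \cite{WWLS}. For $S>1$ see also \cite{WLS}; we claim no priority for the statement.

\begin{corollary}\label{cor:sep}
Suppose that $\beta_S=\beta_C$, and put $\sigma=\min\{S,k\}$. Let $Z$ consist of the last $\sigma$ positions, and let $\bs^*$ be the horizontal selection with $s_0=\sigma$. Then $\mathbf C=MC(\bs^*,\bpi^*_Z(\bs^*))$.
\end{corollary}

\begin{proof}
Since $(d-i+1)^+\beta_C=w(i,R)$, a separate node costs the same as a cluster node with relative location $R$. For $\bpi\in\Pi(\bs)$, put $h(i)=R$ if $\pi_i=0$ and $h(i)=h_\bpi(i)$ otherwise. Then $MC(\bs,\bpi)=\sum_{i=1}^kf(i,h(i))$, and $|H_t|=s_0+N_t(\bs)$ for $1\le t<R$. The function $h'$ obtained in this way from $\bpi^*_Z(\bs^*)$ is non-decreasing.

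Replacing a selected cluster slot by a separate slot raises $s_0$ by one and lowers $N_t$ by at most one. Doing this until $s_0=\sigma$ and then using Lemma~\ref{lem:count}, we get $s_0+N_t(\bs)\le\sigma+N_t(\bs^*)$. Lemma~\ref{lem:compare} and Proposition~\ref{prop:graph} finish the proof.
\end{proof}

\begin{remark}
Like their counterparts in \cite{WWL}, Theorems~\ref{thm:order}--\ref{thm:sep} are inequalities between the values (\ref{eq:MC}). When $S=0$, Theorem~\ref{thm:order} also holds in a stronger sense: whatever the repair history, if $DC$ reads nodes with distribution $\bs$, then every cut has value at least $MC(\bs,\bpi^*(\bs))$. Indeed, by Lemma~\ref{lem:compare} with $P=[m]$, sorting the $m$ relative locations in (\ref{eq:cut}) does not increase that sum. The $m$ slots include those read by $DC$, so this multiset contains the $k$ relative locations of $\bpi^*(\bs)$. Its $i$-th smallest element is therefore at most $h_{\bpi^*(\bs)}(i)$ for $i\le k$. The claim follows because $f$ is non-negative and non-increasing in its second argument.

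For $S>0$ the stronger statement can fail. Take $L=S=d_C=1$, $R=k=\alpha=2$, $\beta_I=\beta_C=1$ and $\beta_S=0$. The only order with $\bs=(0,2)$ has $MC=3$, but repairing the unselected separate node before the two cluster nodes creates a cut of value $1$. The capacity statements are unaffected, since Proposition~\ref{prop:graph} minimizes over all distributions.
\end{remark}

\section{Numerical Example for a Cluster DSS}\label{sec:num}

Take the node parameters $(n,k,L,R,S)=(12,8,3,4,0)$ used in \cite{WWL}, with $d_C=5$, $\beta_I=2$, $\beta_C=1$ and $\alpha=7$. Then $\sum_{i=1}^8f(i,1)=53$, and the savings (\ref{eq:g}) are
\begin{equation*}
\begin{array}{c|cccccccc}
i&1&2&3&4&5&6&7&8\\ \hline
g_1(i)&0&0&0&0&1&1&2&2\\
g_2(i)&0&0&0&1&1&1&1&2\\
g_3(i)&0&0&1&1&1&1&1&1
\end{array}
\end{equation*}
By (\ref{eq:tele}), an order collects from row $t$ the entries in the columns $H_t$, and its cut value is $53$ minus the total collected:
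\begin{equation*}
\begin{array}{c|c|c|c|c|c}
\bs&\bpi&H_1&H_2&H_3&MC\\ \hline
(0,4,3,1)&(1,2,1,2,1,2,1,3)&\{3,\dots,7\}&\{5,6,7\}&\{7\}&45\\
(0,4,3,1)&(1,2,3,1,2,1,2,1)&\{4,\dots,8\}&\{6,7,8\}&\{8\}&42\\
(0,4,4,0)&(1,2,1,2,1,2,1,2)&\{3,\dots,8\}&\{5,\dots,8\}&\{7,8\}&40
\end{array}
\end{equation*}
In the second line, the vertical order has moved each $H_t$ to the right end of its row. In the third, the horizontal selection has enlarged each $H_t$. By (\ref{eq:cap}), the capacity is $40$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For $d_I=R-1$ and $\beta_I\ge\beta_C$, the optimality of the vertical order and the horizontal selection follows from the single formula (\ref{eq:g}). Its monotonicity in $i$ settles the order, and its sign, together with Lemma~\ref{lem:count}, settles the selection. Separate nodes at prescribed positions need no further argument.

When $\beta_S\ne\beta_C$, Proposition~\ref{prop:graph} and Theorem~\ref{thm:sep} reduce the capacity to a minimum over the set $Z$ of separate positions, which we have not evaluated. Code constructions and exact repair are also outside the scope of this paper.

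\end{document}
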